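# Stochastic Primal-Dual Methods without Averaging and the Exact Convergence Rate of the Policy Iterate

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic primal-dual (SPD) method of Chen and Wang (2016) learns a discounted Markov decision process (MDP) and outputs an average of its iterates. We ask what the iterates themselves do. The current policy converges almost surely whenever the optimal policy is unique. Yet for almost every MDP with noisy rewards, the primal-dual iterates do not converge: their limit points fill a convex body of dimension $2|\mathcal S|-1$. If some suboptimal action has a gap below an explicit threshold, the loss $\mathcal L_k$ of the $k$-th policy satisfies
$$\limsup_{k\to\infty}\frac{\log \mathcal L_k}{\log k}=-\frac{3}{2|\mathcal S|+8}\qquad\text{almost surely.}$$
The number of states thus enters the exponent. The original stepsize $k^{-1/2}$ lies at a phase transition: stepsizes $k^{-\alpha}$ with $\frac12<\alpha<\frac12+\frac1{|\mathcal S|+2}$ give a loss of at most $k^{-\alpha+o(1)}$.

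## 1. Introduction

The Bellman equation of a discounted MDP is equivalent to a bilinear saddle point problem, whose primal variable is a value vector and whose dual variable encodes a policy. Chen and Wang (2016) solve this problem by projected stochastic descent-ascent, using one transition per iteration. They prove that the averaged dual iterate gives an $\epsilon$-optimal policy after a number of samples of order $\epsilon^{-2}$.

Averaging looks indispensable, because descent-ascent on a bilinear function rotates around the saddle point. However, the optimal policy is determined by the *support* of the dual solution. The iterates could rotate forever while the mass on suboptimal actions vanishes. This leads to our question: does the current SPD policy converge, and how fast?

We obtain four results.

1. For every MDP with a unique optimal policy, the current policy converges almost surely at a polynomial rate. Its rounding is exactly optimal from some iteration on.

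2. For almost every MDP with noisy rewards, we determine the set of limit points of the iterates. The value iterate fails to converge, even up to an additive constant.

3. For the same MDPs we prove a dichotomy. If all action gaps exceed explicit thresholds, the loss is at most $k^{-1/2+o(1)}$. Otherwise its exact almost sure exponent is $3/(2|\mathcal S|+8)$. The slow rate comes from rare spikes, which occur when $|\mathcal S|-1$ oscillators line up.

4. A slightly faster decay of the stepsize removes the spikes, and with them the dependence of the exponent on $|\mathcal S|$.

**Paper Organization** Section 2 gives the model and related works. Section 3 describes the oscillations around the saddle point. Section 4 states the algorithm. The theorems are in Section 5 and their proofs are in Section 6.

**Notations** We write $n=|\mathcal S|$ and $m=|\mathcal A|$, and assume $n,m\ge2$. The all-ones vector is $e$, the coordinate vectors are $e_i$, and $\Pi_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$. Positive constants $c,C$ may change from line to line. They may depend on the MDP, the algorithm's parameters and a small exponent $\eta$, but not on the iteration. We write $x\asymp y$ if $cy\le x\le Cy$.

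## 2. Background

### 2.1 Discounted Markov Decision Process

Action $a$ moves the system from state $i$ to state $j$ with probability $P_a(i,j)$. It yields a reward $\hat r_{ija}\in[0,\sigma]$ with mean $r_{ija}$. Let $r_a(i)=\sum_jP_a(i,j)r_{ija}$, and let $\gamma\in(0,1)$ be the discount factor. Like Chen and Wang, we assume throughout that the optimal policy $\pi^*$ is unique. Its value vector is $v^*$.

Fix a positive vector $\xi$. The saddle point problem is
$$\min_{v\in\mathcal V}\max_{\lambda\in\Xi\cap\Delta}\ L(v,\lambda)=\xi^Tv+\sum_a\lambda_a^T\big((\gamma P_a-I)v+r_a\big),$$
where
$$\mathcal V=\Big[0,\frac{\sigma}{1-\gamma}\Big]^n,\qquad \Xi=\Big\{\lambda:\sum_a\lambda_a\ge\xi\Big\},\qquad \Delta=\Big\{\lambda\ge0:\|\lambda\|_1=\frac{\|\xi\|_1}{1-\gamma}\Big\}.$$
Put $B=I-\gamma P_{\pi^*}$. The problem is solved by $(v^*,\lambda^*)$, where $\lambda^*$ is supported on the pairs $(i,\pi^*(i))$ and has entries $\lambda_i^*=(B^{-T}\xi)_i$ there (Chen and Wang, 2016, Theorem 1 and Lemma 1).

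The letter $\ell$ always denotes a suboptimal pair $(i,a)$. Its gap is
$$d_\ell=(v^*-\gamma P_av^*-r_a)(i)>0 .$$

### 2.2 Related Works

Wang (2017), Cheng et al. (2020) and Jin and Sidford (2020) improved the sample complexity of primal-dual learning, again using averages. The minimax sample complexity of learning a policy is now settled for nonadaptive sampling (Zurek and Chen, 2026). Our subject is the long-run behavior of the basic iteration.

The cycling of descent-ascent on linear programs was known to Arrow et al. (1958). Nan et al. (2026) give a recent example for alternating updates in matrix games. Last-iterate guarantees are usually obtained by changing the algorithm, for instance through extrapolation or regularization (Hsieh et al., 2020; Ding et al., 2023). See Lu et al. (2026) for recent results on constrained MDPs. Constraint identification by stochastic methods has been studied in settings where the iterates converge (Duchi and Ruan, 2021).

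The closest works concern noiseless dynamics in continuous time. Holding and Lestas (2021) show that limiting solutions of projected saddle point flows lie on a face of the feasible set and solve a linear equation there. Mertikopoulos et al. (2018) prove convergence to a face for regularized learning in zero-sum games. The picture of rotation within a face is due to these works. We know of no earlier result giving the limit set under sampling noise, the exact rate of approach to the face, or the transition in the stepsize.

We also borrow some techniques. The use of recurrence for nonexpansive dynamics goes back to Dafermos and Slemrod (1973). The separation into slow amplitudes and fast angles is standard in stochastic averaging (Freidlin and Wentzell, 2012). Lemma 2(a) is a classical type of equidistribution estimate (Rüssmann, 1975; Bourgain et al., 1998), and we include its short proof.

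## 3. Oscillations around the Bellman Saddle Point

We move the origin to the saddle point and write $z=(v-v^*,\lambda-\lambda^*)$. Let $\mathcal Z$ be the feasible polytope in these coordinates. The field $F=(\nabla_vL,-\nabla_\lambda L)$ is affine with a skew-symmetric linear part. It satisfies $F(0)=(0,d)$, with $d$ set to zero on optimal pairs. Hence
$$\langle z,F(z)\rangle=G(z):=\sum_\ell d_\ell\lambda_\ell. \tag{1}$$

Let $W$ be the subspace of vectors whose dual part sums to zero and vanishes on suboptimal pairs. It has dimension $2n-1$. The vectors $f_\ell=\big(0,\ e_\ell-\frac1n\sum_ie_{(i,\pi^*(i))}\big)$ are orthogonal to $W$. For $z\in\mathcal Z$,
$$z-\Pi_Wz=\sum_\ell\lambda_\ell f_\ell,\qquad \langle f_\ell,z\rangle=\lambda_\ell+\frac1n\sum_{\ell'}\lambda_{\ell'}. \tag{2}$$

### 3.1 The Free Rotation

Let $U_t$ be the flow of $\dot w=-\Pi_WF(w)$ on $W$. It is a group of linear isometries. Since $B$ is invertible and $Be=(1-\gamma)e$, there is a singular value decomposition
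$$\Pi_{e^\perp}B=\sum_{j=1}^{n-1}\omega_jq_jp_j^T,$$
where $\omega_j>0$ and $(p_j)$, $(q_j)$ are orthonormal bases of $e^\perp$. Indexing optimal pairs by their states, write $w\in W$ as
$$w=\Big(\rho_0e+\sum_{j\ge1}\rho_j\sin\vartheta_j\,p_j,\ \ \sum_{j\ge1}\rho_j\cos\vartheta_j\,q_j\Big),\qquad \rho_1,\dots,\rho_{n-1}\ge0 .$$
The flow fixes $\rho=(\rho_0,\dots,\rho_{n-1})$ and sends $\vartheta$ to $\vartheta+\omega t$. The points with the same $\rho$ as $w$ form the *torus* of $w$. This torus lies in $\mathcal Z$ exactly when $\rho$ belongs to the polytope $\mathcal R$ given by
$$\sum_{j\ge1}\rho_j|p_j(i)|\le\min\Big\{v_i^*+\rho_0,\ \frac{\sigma}{1-\gamma}-v^*_i-\rho_0\Big\},\qquad \sum_{j\ge1}\rho_j|q_j(i)|\le\lambda_i^*-\xi_i,\qquad i\in\mathcal S .$$

The normalized force that holds $\lambda_\ell$ at zero, for $\ell=(i,a)$, is
$$s_\ell(z)=\frac{\langle f_\ell,F(z)\rangle}{d_\ell}=1+\sum_{j\ge1}\frac{b_{\ell j}}{d_\ell}\rho_j\sin\vartheta_j,\qquad b_{\ell j}=\Big(e_i^T(I-\gamma P_a)-\frac1ne^TB\Big)p_j .$$
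Here $(\rho,\vartheta)$ are the coordinates of $\Pi_Wz$. Define
$$s=\min_\ell s_\ell,\qquad \psi=\max_\ell\sum_{j\ge1}\frac{|b_{\ell j}|}{d_\ell}\rho_j-1,\qquad \Omega=\{w\in W:\rho\in\mathcal R,\ \psi\le0\}.$$
The minimum of $s$ over a torus is $-\psi$. The set $\Omega$ is compact, convex and invariant under $U_t$.

**Definition 1** *The critical gap of $\ell$ is $d_\ell^\circ=\max_{\rho\in\mathcal R}\sum_{j\ge1}|b_{\ell j}|\rho_j$. The pair $\ell$ is exposed if $d_\ell<d_\ell^\circ$.*

Thus a pair is exposed if some feasible oscillation can make it look attractive.

### 3.2 Regular MDPs

**Definition 2** *An MDP is regular if the following hold.*

*(R1) All $P_a(i,j)$ are positive, and every $\hat r_{ija}$ has positive variance.*

*(R2) For every $\eta>0$ there is $c>0$ such that $|\nu^T\omega|\ge c\|\nu\|^{-(n-2)-\eta}$ for all nonzero $\nu\in\mathbb Z^{n-1}$.*

*(R3) All $q_j(i)$ and all $b_{\ell j}$ are nonzero, and $d_\ell\ne d_\ell^\circ$ for all $\ell$.*

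**Proposition 1** *The parameters $(P,r)$ for which (R2) or (R3) fails form a Lebesgue null set.*

*Proof.* It suffices to treat each of the finitely many candidates for $\pi^*$. The affine map $P_{\pi^*}\mapsto\Pi_{e^\perp}B|_{e^\perp}$ sends the matrices with unit row sums onto all operators on $e^\perp$. So any almost sure property of a Gaussian matrix holds for almost every $P_{\pi^*}$.

A Gaussian matrix has singular values with a joint density, and its singular vectors are uniformly distributed up to sign. This gives $q_j(i)\ne0$. It also gives (R2) by Borel–Cantelli, since $\sum_{\nu\neq 0}\|\nu\|^{-(n-1)-\eta}<\infty$.

With $P_{\pi^*}$ fixed, $b_{\ell j}$ is a nonconstant affine function of the transition row of $\ell$. Finally, changing the reward of $\ell$ moves $d_\ell$ and leaves $d_\ell^\circ$ fixed. ∎

Under (R1), we have $0<v^*_i<\sigma/(1-\gamma)$ and $\lambda_i^*>\xi_i$. For a regular MDP, $\Omega$ therefore has nonempty interior in $W$, and $d_\ell^\circ>0$. Any pair becomes exposed when its reward is raised close enough to a tie.

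## 4. The Stochastic Primal-Dual Method without Averaging

We use the iteration in the form analyzed by Chen and Wang (2016, Section 6.1), in which the two primal increments add up when $i=j$. We allow stepsizes $\beta_k=\beta_1k^{-\alpha}$. Their choice is $\alpha=1/2$, $\beta_1=\sqrt n$ and $\xi=\sigma e/\sqrt n$.

---

**Algorithm 1** SPD, reporting the current policy

Start from any $(v^0,\lambda^0)$. For $k=0,1,\dots$:

1. Draw $(i,a)$ uniformly, and observe a next state $j$ and a reward $\hat r_{ija}$.
2. Set $v^{k+1}=\Pi_{\mathcal V}\big[v^k-\beta_{k+1}\big(\xi_ie_i/m+\lambda^k_a(i)(\gamma e_j-e_i)\big)\big]$.
3. Set $\lambda^{k+1}=\Pi_{\Xi\cap\Delta}\big[\lambda^k+\beta_{k+1}\big(\gamma v^k(j)-v^k(i)+\hat r_{ija}\big)e_{(i,a)}\big]$.
4. Report the policy $\pi^{k+1}$ that chooses actions in each state in proportion to $\lambda^{k+1}$.

---

The loss is $\mathcal L_k=\|v^*-v^{\pi^k}\|_\infty$. Let $N(z)$ be the distance from $\lambda$ to the face of $\Xi\cap\Delta$ on which all $\lambda_\ell$ vanish. Then, for $k\ge1$,
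$$\mathcal L_k\asymp G(z^k)\asymp\sum_\ell\lambda^k_\ell\asymp N(z^k). \tag{3}$$
Indeed, $v^*-v^\pi=(I-\gamma P_\pi)^{-1}d_\pi$, where $d_\pi(i)$ is the mean gap of $\pi$ at $i$. The normalizers $\sum_a\lambda_a(i)$ lie between $\xi_i$ and $\|\xi\|_1/(1-\gamma)$, which gives the first relation. The last holds because moving all suboptimal mass to the optimal action of the same state gives a point of the face.

## 5. Main Results

### 5.1 Case I: Stepsizes That Are Not Square Summable

This case includes the original algorithm. The first theorem needs no regularity.

**Theorem 1 (Convergence and Exact Recovery without Averaging)** *Let $0<\alpha\le1/2$. Almost surely, $\mathcal L_k=\mathcal O(k^{-\alpha/(12n)})$, and for all large $k$ we have $\arg\max_a\lambda^k_a(i)=\pi^*(i)$ in every state $i$.*

**Theorem 2 (Limit Set)** *Let the MDP be regular and $0<\alpha\le1/2$. Almost surely, the set of limit points of $(v^k,\lambda^k)$ is exactly $(v^*,\lambda^*)+\Omega$.*

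**Theorem 3 (Exact Exponent)** *Let the MDP be regular and $0<\alpha\le1/2$. If no pair is exposed, then $\mathcal L_k\le k^{-\alpha+o(1)}$ almost surely. If some pair is exposed, then almost surely*
$$\limsup_{k\to\infty}\frac{\log\mathcal L_k}{\log k}=-\frac{3\alpha}{n+4}.$$

*Proof Outline.* Suppose that the amplitudes overshoot $\Omega$, so that $\psi=x>0$. A force $s_\ell$ turns negative only when all $n-1$ angles are within about $\sqrt x$ of their worst positions. This happens for a fraction $x^{(n-1)/2}$ of the time. Each alignment lasts about $\sqrt x$ and raises $\lambda_\ell$ to about $x^{3/2}$.

These spikes push the amplitudes back at mean speed $x^{(n+2)/2}$. Meanwhile the noise makes them diffuse with variance of order $\beta_k$ per unit time. The two effects balance when $x\cdot x^{(n+2)/2}\asymp\beta_k$, which gives spikes of height $\beta_k^{3/(n+4)}$. The full proof is in Section 6.

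Let $T(\epsilon)$ be the last iteration at which the policy fails to be $\epsilon$-optimal. With the original stepsize and an exposed pair, Theorem 3 says that
$$\limsup_{\epsilon\to0}\frac{\log T(\epsilon)}{\log(1/\epsilon)}=\frac{2n+8}{3}\qquad\text{almost surely.}$$
For the averaged policy this quantity is at most $2$, by Theorem 4 of Chen and Wang and Borel–Cantelli.

### 5.2 Case II: Square Summable Stepsizes

**Theorem 4 (Removing the Spikes)** *Let the MDP be regular and $\frac12<\alpha<\frac12+\frac1{n+2}$. Then $\mathcal L_k\le k^{-\alpha+o(1)}$ almost surely, whether or not a pair is exposed.*

In this range the total noise is finite. It is still strong enough to carry the iterates into a region where every force $s_\ell$ stays positive.

### 5.3 Summary, Discussions and Extensions

In the presence of an exposed pair, the exponent jumps from $3/(2n+8)$ to more than $1/2$ as $\alpha$ passes $1/2$. The results have three limitations.

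- They are asymptotic for a fixed MDP. The constants are not uniform over MDPs.
- Theorem 3 concerns the worst iterates along a run. By (3) and the guarantee for averages, most iterates of the original algorithm have loss at most $k^{-1/2+o(1)}$. We do not determine the rate of $\mathbf E\mathcal L_k$.
- We do not prove that the upper limit on $\alpha$ in Theorem 4 is sharp.

## 6. Technical Proofs

Put $h_k=\beta_{k+1}/(mn)$ and $t_k=\sum_{l<k}h_l$. The *duration* of a window of iterations $[k,l]$ is $t_l-t_k$. Algorithm 1 reads
$$z^{k+1}=\Pi_{\mathcal Z}\big(z^k-h_kF(z^k)+h_k\varepsilon_k\big),$$
where $\varepsilon_k$ is bounded and has mean zero given the past $\mathscr F_k$. In particular, $\|z^{k+1}-z^k\|\le Ch_k$ for $k\ge1$.

### 6.1 Proof of Theorem 1

Fix a large $k$. Put $h=h_k$, $\delta=h^{1/(4n)}$ and $J=\lceil C_0\delta^{-(2n-1)}/h\rceil$, with $C_0$ a large constant. Then $J\asymp h^{-3/2}\delta$, while $k\ge ch^{-2}$. Let $y^0=z^{k-J}$ and $y^{l+1}=\Pi_{\mathcal Z}(y^l-hF(y^l))$.

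We first bound $G(y^J)$. By (1), $\|y^{l+1}\|^2\le\|y^l\|^2-2hG(y^l)+Ch^2$. Therefore
$$\sum_{l\le h^{-2}}hG(y^l)\le C. \tag{4}$$
Divide the first $J$ steps into stretches of $\lceil1/h\rceil$ steps. By (4), all but $C/\delta$ stretches contain a point with $G\le\delta$. By (2), such points are covered by $C\delta^{-(2n-1)}$ balls of radius $C\delta$. For large $C_0$, three stretches meet the same ball. So two of the first $J$ points are within $C\delta$ of each other and are $p$ steps apart, where $1/h\le p\le J$.

By skew-symmetry, the noiseless step is Lipschitz with constant $1+Ch^2$. Hence $\|y^{l+p}-y^l\|\le C\delta$ for all $J\le l\le h^{-2}$. Let $g=G(y^J)$. It follows that $G(y^{J+ip+l})\ge g/2$ for $0\le i\le cg/\delta$ and $0\le l\le cg/h$. These indices are distinct and at most $Ch^{-3/2}$. Now (4) gives $g^3\le C\delta$.

Next let $R_l=\|z^{k-J+l}-y^l\|$. The stepsizes in this window differ from $h$ by at most $ChJ/k\le Ch^3J$. By nonexpansiveness and skew-symmetry, $R_{l+1}^2-R_l^2$ is at most $Ch^3J$ plus a martingale difference of size $\mathcal O(h)$. Azuma's inequality and Borel–Cantelli give, almost surely for all large $k$,
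$$R_J^2\le Ch^3J^2+h\sqrt J\log k\le C\delta^2 .$$
Thus $G(z^k)\le C\delta^{1/3}$, and (3) gives the rate. Exact recovery follows because $\sum_\ell\lambda_\ell^k\to0$ while each state $i$ carries mass at least $\xi_i$. ∎

### 6.2 Analysis of Regular MDPs

From now on the MDP is regular and $0<\alpha<\frac12+\frac1{n+2}$. We write
$$w^k=\Pi_Wz^k,\qquad N_k=N(z^k),\qquad D_k=\operatorname{dist}(z^k,\Omega).$$
Note that $\|z^k-w^k\|\le N_k\le D_k$.

The inequalities defining $\mathcal Z$, other than $\lambda_\ell\ge0$ for suboptimal $\ell$, are called *walls*. They are strict at the origin, so each can be written as $\langle g,z\rangle\le1$. A *slack* is one of the affine functions $1-\langle g,\cdot\rangle$ or $s_\ell$. Every slack equals $1$ at the origin, and $w\in\Omega$ if and only if all slacks are nonnegative on the torus of $w$.

#### 6.2.1 Preliminary Lemmas

**Lemma 1** *There is a constant $x_0>0$ and there are numbers $H_k\ge0$, equal to zero when $z^{k+1}$ lies on no wall, with the following properties. Put $A_k=h_kN_k+H_k$.*

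*(a) $w^{k+1}=U_{h_k}w^k+h_k\Pi_W\varepsilon_k+\mathcal O(A_k+h_k^2)$.*

*(b) $\langle f_\ell,z^{k+1}-z^k\rangle\ge-h_kd_\ell s_\ell(z^k)+h_k\langle f_\ell,\varepsilon_k\rangle-CH_k$.*

*(c) For $\theta\in[0,1]$ and $y\in(1-\theta)\Omega$,*
$$\|z^{k+1}-U_{h_k}y\|^2\le\|z^k-y\|^2-c\theta A_k+2h_k\langle z^k-y,\varepsilon_k\rangle+Ch_k^2 .$$

*(d) There are bounded martingale differences $\zeta_k$ such that, with $\phi(s)=\min\{cs,Cs\}$, whenever $D_k\le x_0$,*
$$N_{k+1}^2\le N_k^2-2h_kN_k\big(\phi(s(z^k))-\zeta_k\big)+Ch_k^2 .$$

*(e) If $N_k\le x_0$, the conditional covariance of $\varepsilon_k$ is at least $cI$.*

*Proof.* The projection subtracts a normal vector
$$\nu_k=\mu_0(0,e)-\sum_\ell\mu_\ell(0,e_\ell)+\sum_g\mu_gg .$$
Here $\mu_\ell,\mu_g\ge0$ vanish unless their constraints are tight at $z^{k+1}$. Set $H_k=\sum_g\mu_g$. The first two terms of $\nu_k$ are orthogonal to $W$, which gives (a). They have a nonpositive inner product with $f_\ell$, which gives (b).

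(c) Let $y'=U_{h_k}y=y-h_k\Pi_WF(y)+\mathcal O(h_k^2)$. All slacks are at least $\theta$ at $y$ and $y'$. Complementary slackness gives $\langle\nu_k,z^{k+1}-y'\rangle\ge\theta H_k$, so
$$\|z^{k+1}-y'\|^2\le\|z^{k+1}+\nu_k-y'\|^2-2\theta H_k .$$
Expand the square. By skew-symmetry and (2),
$$\langle z^k-y,F(z^k)-\Pi_WF(y)\rangle=\langle z^k-w^k,F(y)\rangle=\sum_\ell\lambda_\ell^kd_\ell s_\ell(y)\ge c\theta N_k .$$

(d) Let $\bar\lambda$ be the point of the face nearest to $\lambda^k$. The projection does not increase the distance to $\bar\lambda$. Take $\zeta_k=\langle(0,\lambda^k-\bar\lambda),\varepsilon_k\rangle/N_k$, or $0$ if $N_k=0$. It remains to show that
$$\langle(0,\lambda^k-\bar\lambda),F(z^k)\rangle\ge N_k\,\phi(s(z^k)).$$

If $w^k$ satisfies the constraints of $\Xi$, then $(0,\lambda^k-\bar\lambda)=z^k-w^k$. The left side is then at least $G(z^k)s(z^k)$, which suffices.

For the other case, consider a point of $\Omega$ at which the $i$-th constraint of $\Xi$ is tight. It minimizes $\sum_j\rho_j\cos\vartheta_j\,q_j(i)$ over its torus. Since $q_j(i)\ne0$, all $\rho_j\sin\vartheta_j$ vanish there. By compactness, if $w^k$ violates $\Xi$ and $x_0$ is small, then $v^k-v^*$ is as close as we wish to a multiple of $e$. The dual part of $F(z^k)$ is then close to $d$ plus a multiple of $e$. As $\lambda^k-\bar\lambda\perp e$, the left side is at least $G(z^k)/2\ge cN_k$. This suffices because $s$ is bounded.

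(e) By continuity and compactness, it is enough to prove positive definiteness when $N_k=0$. The sampled gradient, tested against a vector $(p,q)$, is
$$\xi_ip(i)/m+\lambda_a(i)\big(\gamma p(j)-p(i)\big)-q_a(i)\big(\gamma v(j)-v(i)+\hat r_{ija}\big).$$
Suppose it is almost surely constant. By (R1), $q=0$. Take $j=i$ and compare the optimal action with a suboptimal one. This gives $\lambda_{\pi^*(i)}(i)\,p(i)=0$, so $p=0$. ∎

**Lemma 2** *Fix $\eta\in(0,1)$, and let $w\in W$ and $x>0$ range over bounded sets.*

*(a) If $0<\delta<1$ and $T\ge C\delta^{-(n-2)-\eta}$, the fraction of $t\in[0,T]$ for which $\vartheta+\omega t$ lies in a given ball of radius $\delta$ is $\asymp\delta^{n-1}$.*

*(b) If all slacks are at least $-x$ on the torus of $w$, then $\operatorname{dist}(w,\Omega)\le Cx$. If some slack attains $-x$ there and $T\ge Cx^{-(n-2)/2-\eta}$, then that slack is at most $-x/2$ at $U_tw$ for all $t$ in a subinterval of $[0,T]$ of length $c\sqrt x$.*

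*(c) For $y\in\Omega$ and $0\le\tau\le2$, we have $\int_{-\tau}^0s(U_ty)\,dt\ge c\big(\tau s(y)+\tau^3\big)$.*

*Proof.* (a) By (R2), the numbers $\nu^T\omega$ with $\|\nu\|\le Q$ are separated by $cQ^{-(n-2)-\eta/2}$. Summing a harmonic series gives
$$\sum_{0<\|\nu\|\le Q}|\nu^T\omega|^{-1}\le CQ^{n-2+\eta}.$$
Bound the indicator of the ball above and below by smooth bumps of scale $\delta$. Their means are $\asymp\delta^{n-1}$, and their Fourier coefficients are at most $C\delta^{n-1}(1+\delta\|\nu\|)^{-n}$. The time average of the $\nu$-th character has modulus at most $2/(T|\nu^T\omega|)$. Summing over dyadic ranges of $\|\nu\|$, the time average of a bump differs from its mean by at most $C\delta^{n-1}\delta^{-(n-2)-\eta}/T$.

(b) In the first case $w/(1+x)\in\Omega$. In the second, the slack has bounded second derivatives in $\vartheta$. It is therefore at most $-x/2$ on a ball of radius $c\sqrt x$ around its minimizer. By (a), the orbit enters the concentric ball of half the radius before time $T/2$.

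(c) Let $S(t)=s(U_ty)$. On $\Omega$, each $s_\ell$ is a convex combination of $1$ and functions $1\pm\sin\vartheta_j$, with weights depending only on $\rho$. Hence $\sqrt S$ is Lipschitz and $S\ge\frac12\min_j\cos^2\vartheta_j$. The second fact gives $\sqrt{S(t)}\ge c\tau$ on at least half of $[-\tau,0]$. At those times the first fact gives $\sqrt{S(0)}+\tau\le C\sqrt{S(t)}$. Square and integrate. ∎

An *epoch* is a range $[K,8K]$ with $K$ a power of two. Within it, $h_k\asymp h:=h_K$. We call the epoch *good* if
$$\Big|\sum_{k'=k}^{l-1}h_{k'}\chi_{k'}\Big|\le\sqrt{h(t_l-t_k)}\,\log K\qquad\text{for all }K\le k<l\le8K, \tag{5}$$
for each of the following bounded martingale difference sequences $\chi$:

- the coordinates of $\varepsilon_k$ and of $U_{-t_{k+1}}\Pi_W\varepsilon_k$;
- the sequence $\zeta_k$;
- the $\mathcal O(K^2)$ sequences defined in the next proof.

By Azuma's inequality, an epoch fails to be good with probability at most $K^Ce^{-c\log^2K}$. This is summable, so almost surely all large epochs are good. Terms $o(\cdot)$ below refer to $K\to\infty$ and are uniform over good epochs.

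**Lemma 3** *Let $[k,l]$ be a window of duration $\tau$ in a good epoch, and put $E=\sqrt{h(\tau+1)}\log K$. With sums over $k\le k'<l$:*

*(a) $\|w^l-U_\tau w^k\|\le C\big(\sum A_{k'}+E\big)$.*

*(b) $D_l\le\|z^l-U_\tau\Pi_\Omega z^k\|\le D_k+CE$.*

*(c) If $E\le D_k$, then $\sum A_{k'}\le CD_k$.*

*(d) Let $x\ge h^{3/8}$ and $\tau\asymp\sqrt x$. Suppose that $s_\ell\le-cx$ throughout the window and $\sum H_{k'}=o(x^{3/2})$. Then, for large $K$, $N\ge c'x^{3/2}$ throughout the second half of the window.*

*Proof.* For (a), sum Lemma 1(a) in the rotating frame and use (5). The remaining error $Ch\tau$ is at most $CE$ unless $h\tau>1$, in which case the bound is trivial.

For (b) and (c), take $\theta=0$ and $\theta=\min\{D_k,1\}$ respectively. Put
$$y^{k'}=(1-\theta)U_{t_{k'}-t_k}\Pi_\Omega z^k,\qquad R_{k'}=\sqrt{\|z^{k'}-y^{k'}\|^2+h(\tau+1)}.$$
The sequences $\chi_{k'}=\langle z^{k'}-y^{k'},\varepsilon_{k'}\rangle/R_{k'}$, set to zero outside the window, are the ones included in (5). Lemma 1(c) and concavity of the square root give
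$$R_{k'+1}\le R_{k'}-c\theta A_{k'}/R_{k'}+h_{k'}\chi_{k'}+Ch^2/\sqrt{h(\tau+1)}.$$
Summing proves (b). In case (c), it first gives $R_{k'}\le CD_k\le C'\theta$ throughout the window, and then gives the bound on $\sum A_{k'}$.

For (d), sum Lemma 1(b) and use $0\le\langle f_\ell,z\rangle\le CN(z)$ from (2). The noise is at most $C\sqrt h\,x^{1/4}\log K=o(x^{3/2})$. ∎

The next lemma bounds the height of a spike. Let $k^-$ be the last index with $t_k-t_{k^-}\ge1$. Define
$$\Gamma_k=1+\max_{k^-\le l<k}\frac{\big|\sum_{k'=l}^{k-1}h_{k'}\zeta_{k'}\big|}{h_k(k-l)^{6/11}} .$$
Azuma's inequality gives $\mathbf P(\Gamma_k>1+u\mid\mathscr F_{k^-})\le\sum_{l\ge1}2e^{-cu^2l^{1/11}}$. So every conditional moment of $\Gamma_k$ is bounded uniformly in $k$. In a good epoch containing $[k^-,k]$, we also have $\Gamma_k\le C\log K$.

**Lemma 4** *There are constants $x_1,C_1>0$ such that the following holds. Let $[k^-,k]$ lie in a large good epoch, and let $h^{3/8}\le x\le x_1$ and $D_{k^-}\le x$. Then $N_k\le Cx^{3/2}$. If also $s(z^k)\ge C_1x$, then*
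$$N_k\le Ch\big(\Gamma_k^{55}+s(z^k)^{-5/4}\big).$$

*Proof.* Write $\bar s=s(z^k)$, and note that $\bar s\ge-Cx$ by Lemma 3(b). The same lemma shows that the iterates on $[k^-,k]$ stay within $2x$ of an orbit of $U_t$ in $\Omega$. Hence Lemma 2(c) gives, for $k^-\le l\le k$ and $\tau=t_k-t_l$,
$$\sum_{k'=l}^{k-1}h_{k'}\phi(s(z^{k'}))\ge c\tau^3+(c\bar s-Cx)\tau .$$
Choose a level $r$ with $h/r$ small, and suppose that $N_k>r$. Let $l\ge k^-$ be the least index such that $N_l,\dots,N_k>r$. Taking square roots in Lemma 1(d) and summing gives
$$N_k\le N_l-c\tau^3-(c\bar s-Cx-Ch/r)\tau+\Big|\sum_{k'=l}^{k-1}h_{k'}\zeta_{k'}\Big|. \tag{6}$$
If $l=k^-$, then $N_l\le x$ and $1\le\tau\le2$. The right side is then negative when $x_1$ and $h/r$ are small. So $l>k^-$, and $N_l\le r+Ch$.

For the first claim take $r=h/x$. By (5), the noise in (6) is at most $x\tau+h\log^2K/x$. Also $\sup_{\tau\ge0}(Cx\tau-c\tau^3)\le Cx^{3/2}$, and $h\log^2K/x\le x^{3/2}$.

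For the second claim take $r=C_1h/\bar s$ with $C_1$ large. Then (6) gives
$$N_k\le\frac{Ch}{\bar s}+Ch\sup_{u\ge0}\big(\Gamma_ku^{6/11}-c\bar su\big)\le Ch\,\Gamma_k^{11/5}\bar s^{-6/5}.$$
Apply Young's inequality with exponents $25$ and $25/24$. In both claims the bound is immediate when $N_k\le r$. ∎

**Lemma 5** *Fix a small $\eta>0$ and put $\bar x=h^{2/(n+4)-\eta}$. In every large good epoch, $D_k\le3\bar x$ on $[3K/2,8K]$, and $N_k\le C\bar x^{3/2}$ on $[2K,8K]$.*

*Proof.* Put $T_1=\bar x^{-n/2-\eta}$. Then $hT_1\le h^{2\eta}\bar x^2$, so $E=o(\bar x)$ on windows of duration $\mathcal O(T_1)$. Consider a window of duration $T_1$ that starts at distance $x\ge\bar x$ from $\Omega$. We claim that it contains an index with $D\le x/2$.

By Lemma 3(c), $\sum A\le Cx$ over the window. Divide it into subwindows of duration $T_0=x^{-(n-2)/2}\bar x^{-\eta/2}$. On one of them,
$$\sum A\le CxT_0/T_1\le Cx^2\bar x^{\eta/2}=o(x^2). \tag{7}$$
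Since $N$ changes by at most $Ch$ per step and $T_0\to\infty$, we have $\sum h_{k'}N_{k'}\ge c\max N^2$ there. So $N=o(x)$ on this subwindow. If it starts at $k$, Lemma 3(a) gives $z^l=U_{t_l-t_k}w^k+o(x)$ throughout it.

Suppose that $D_k>x/2$. Then $\operatorname{dist}(w^k,\Omega)\ge x/3$. By Lemma 2(b), applied with $\eta/4$, some slack is at most $-cx$ at the iterates for a duration $c\sqrt x$ within the subwindow. It is not the slack of a wall, because the iterates are feasible. So it is some $s_\ell$. Lemma 3(d) then gives $\sum h_{k'}N_{k'}\ge cx^2$, contradicting (7). This proves the claim.

By the claim and Lemma 3(b), each window of duration $T_1$ takes the distance $D$ to at most $\max\{D/2,\bar x\}+o(\bar x)$. After $\mathcal O(\log K)$ windows the distance stays below $3\bar x$.

The condition $\alpha<\frac12+\frac1{n+2}$ is equivalent to $\frac{\alpha n}{n+4}<1-\alpha$. For small $\eta$ it gives $T_1\log K=o(hK)$, so these windows fit in $[K,3K/2]$. The bound on $N_k$ follows from Lemma 4. ∎

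In particular, $D_k\to0$ almost surely. The last lemma shows that the noise can steer the iterates toward any orbit in $\Omega$.

**Lemma 6** *Let $y\in\Omega$ be $\mathscr F_k$-measurable, and put $R_l=\|z^l-U_{t_l-t_k}y\|$. Let $\Lambda$ exceed a sufficiently large constant, let $r\ge\Lambda h_k$, and let $k<k_1\le\infty$. Given $\mathscr F_k$, the probability that some $l\in[k,k_1]$ has $R_l<r$ or $N_l>x_0$ is at least*
$$\exp\big(-\Lambda R_k^2/r^2\big)-\exp\Big(-c\Lambda^2r^{-2}\sum_{k\le l<k_1}h_l^2\Big).$$

*Proof.* Suppose that $R_l\ge r$ and $N_l\le x_0$. By Lemma 1(c) and (e), $R_{l+1}^2\le R_l^2-2h_lR_l\chi+Ch_l^2$. Here $\chi$ is bounded, with conditional mean zero and conditional variance at least $c$. Its moment generating function is increasing on $[0,\infty)$ and is at least $e^{cu^2}$ for $u\in[0,2]$. Therefore
$$\mathbf E\big[e^{-\Lambda(R_{l+1}^2-R_l^2)/r^2}\mid\mathscr F_l\big]\ge e^{(c\Lambda^2-C\Lambda)h_l^2/r^2}\ge e^{c'\Lambda^2h_l^2/r^2}.$$
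So $\exp\big(-\Lambda R_l^2/r^2-c'\Lambda^2r^{-2}\sum_{k\le k'<l}h_{k'}^2\big)$, stopped when the event first occurs, is a submartingale bounded by $1$. Optional stopping gives the claim. ∎

#### 6.2.2 Proofs of Theorems 2, 3, and 4

**Proof of Theorem 2** All limit points of $z^k$ lie in $\Omega$, by Lemma 5. Conversely, fix $y\in\Omega$ and $r>0$. Apply Lemma 6 to $U_{t_k}y$ with $k_1=\infty$. Since $\sum h_l^2=\infty$, the probability there is at least a positive constant for all large $k$. Lévy's zero-one law and $N_k\to0$ show that, almost surely, $\|z^k-U_{t_k}y\|<r$ infinitely often.

By Lemma 2(a), there is $T$ such that every segment of duration $T$ of the orbit of $y$ passes within $r$ of $y$. By Lemma 3(b), the iterates therefore come within $5r$ of $y$ infinitely often. Let $y$ range over a countable dense set and let $r\to0$. ∎

**Proof of Theorem 3** If no pair is exposed, (R3) gives $s\ge c>0$ on $\Omega$. Lemmas 4 and 5 then give $N_k\le Ch_k\log^{55}k$ for all large $k$.

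Now suppose that a pair is exposed. The upper bound follows from Lemma 5 and (3). We prove the lower bound in three steps.

*Step 1: A target on the boundary of $\Omega$.* The function $\psi+1$ is a maximum of finitely many linear forms in $\rho$. It exceeds $1$ on a nonempty open subset of $\mathcal R$. Choose a point of that subset near which it is linear, and scale the point toward the origin until $\psi=0$. This gives a point $\rho^\circ$ in the interior of $\mathcal R$.

Fix a closed ball $\mathcal B$ around $\rho^\circ$, inside the interior of $\mathcal R$, on a neighborhood of which $\psi$ is affine. For $\rho\in\mathcal B$, the walls are uniformly slack and $\rho_1,\dots,\rho_{n-1}\ge c$. In this region $\rho$ and $\psi$ are smooth functions of $w$, and $\|\nabla\psi\|\ge c$. Since all $b_{\ell j}$ are nonzero, we also have
$$s\ge-\psi+c\operatorname{dist}(\vartheta,\Theta)^2,\qquad\Theta=\{\pm\pi/2\}^{n-1}. \tag{8}$$

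Fix $\eta\in(0,1/8]$. In each epoch define $x$, $T$ and $u_k$ by
$$h=x^{(n+4)/2-2\eta},\qquad T=x^{-(n-2)/2-\eta},\qquad u_k=2x-\psi(w^k).$$
Then $x\ge h^{3/8}$ and $hT=x^{3-3\eta}$, so $E=o(x)$ on windows of duration $\mathcal O(T)$. Lemma 5, applied with a sufficiently small exponent, gives $N_k=o(x)$ on $[2K,8K]$ in large good epochs.

*Step 2: The total effect of spikes in a block.* Take $k\in[3K,7K]$ in a large good epoch, with $\rho(w^k)\in\mathcal B$ and $u_k\ge x/2$. The *block* at $k$ is the window of duration $T$ starting at $k$. We claim that on this block $H_l=0$ and $w^l=U_{t_l-t_k}w^k+o(x)$, and that
$$\sum_lh_lN_l\le C\sum_lh^2\big(\Gamma_l^{55}+u_k^{2\eta-1}\big)=o(x). \tag{9}$$
The last equality holds because $hT/x=x^{2-3\eta}$.

Put $y^l=U_{t_l-t_k}w^k$. Among the indices with $-2\le t_l-t_k\le T$, let $I$ be the maximal interval containing $k$ on which $\|w^l-y^l\|\le x$. No wall is touched on $I$ or one step beyond it, and $D_l\le Cx$ on $I$. Since $N=o(x)$, Lemma 3(a) shows that $I$ contains all the indices before $k$ in this range.

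Lemma 4 therefore applies at each $l\ge k$ in $I$, with $Cx$ in place of $x$. Since $|s(z^l)-s(y^l)|\le Cx$, it gives
$$N_l\le Cx^{3/2}\,\mathbf 1\{s(y^l)\le Cx\}+Ch\,\Gamma_l^{55}+Ch\big(s(y^l)+2x\big)^{-5/4}.$$
We average the right side over the whole block. By (8), the first term is nonzero only if $u_k\le Cx$ and $\operatorname{dist}(\vartheta,\Theta)\le C\sqrt x$. By Lemma 2(a), its average is at most
$$Cx^{(n+2)/2}\mathbf 1\{u_k\le Cx\}=Chx^{2\eta-1}\mathbf 1\{u_k\le Cx\}\le Chu_k^{2\eta-1}.$$
For the third term, keep only the first angle in (8). Its average is at most
$$Ch\int_{\mathbb R}(u_k+ct^2)^{-5/4}\,dt\le Chu_k^{-3/4}\le Chu_k^{2\eta-1}.$$
Sums may be compared with time integrals here because $h=o(\sqrt x)$.

So the sum of $h_lN_l$ over $l\ge k$ in $I$ obeys the bound (9). By Lemma 3(a), $\|w^l-y^l\|=o(x)$ on $I$ and one step beyond. Hence $I$ covers the block, and the claim follows.

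If in addition $u_k\le x$, then $\psi(w^k)\ge x$. Lemma 2(b), with exponent $\eta/2$, and Lemma 3(d) produce an index $l$ in the block with
$$N_l\ge cx^{3/2}\ge c'h_l^{3/(n+4-4\eta)}. \tag{10}$$

*Step 3: The level $u\le x$ is reached.* Fix a small $\delta>0$ and then a large $K_0$. The constants below do not depend on $\delta$. Let $\kappa$ be the first $k\ge K_0$ with $\|\rho(w^k)-\rho^\circ\|\le\delta^2$ and $\psi(w^k)<0$. It is finite by Theorem 2. Use the epoch with $3K\le\kappa<6K$, and define
$$\Phi_k=u_k-u_k^{1+\eta}+\|\rho(w^k)-\rho^\circ\|^2 .$$
Then $\Phi_\kappa\le C\delta^2$. Let $\bar\kappa$ be the first $k\ge\kappa$ at which one of the following holds:
$$u_k\le x,\qquad\Phi_k\ge\delta,\qquad N_k>\delta,\qquad k\ge\kappa+\delta^2/h^2 .$$
We call the outcome a *success* if $u_{\bar\kappa}\le x$. Since $\alpha\le1/2$, we have $\bar\kappa\le7K$. The steps have size $\mathcal O(h)$, so $x<u_k\le2\delta$ and $H_k=0$ for $\kappa\le k<\bar\kappa$. Up to and including $\bar\kappa$, we have $u_k\ge x/2$, $\Phi_k\ge0$ and $\rho(w^k)\in\mathcal B$.

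The flow $U_t$ preserves $\rho$. So before $\bar\kappa$, Lemma 1(a) and (e) show that the increment of $u_k$ has conditional mean $\mathcal O(hN_k+h^2)$ and conditional second moment at least $ch^2$. The increment of the last term of $\Phi_k$ also has conditional mean $\mathcal O(hN_k+h^2)$. The second derivative of $u-u^{1+\eta}$ is $-\eta(1+\eta)u^{\eta-1}$. For small $\delta$, Taylor's formula gives
$$\mathbf E[\Phi_{k+1}-\Phi_k\mid\mathscr F_k]\le ChN_k-ch^2u_k^{\eta-1}. \tag{11}$$
Let $M$ be the sum of the centered increments of $\Phi$ from $\kappa$ to $\bar\kappa$. Then $\mathbf EM=0$ and $\mathbf EM^2\le C$.

Suppose that the epoch is good, and cover $[\kappa,\bar\kappa)$ by consecutive blocks. Within a block $u$ changes by $o(x)$. By (9), the last incomplete block contributes $o(1)$, and
$$\sum_{\kappa\le k<\bar\kappa}hN_k\le C\sum_{\kappa\le k<\bar\kappa}h^2u_k^{2\eta-1}+CZ+o(1).$$
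Here $Z$ is the sum of $h^2\Gamma_k^{55}$ over all $k\le\kappa+\delta^2/h^2$ with $t_k\ge t_\kappa+2$. The omitted first two units of time contribute $o(1)$. The conditional moment bounds on $\Gamma_k$ give $(\mathbf EZ^2)^{1/2}\le C\delta^2$.

Since $u_k^{2\eta-1}\le(2\delta)^\eta u_k^{\eta-1}$, the negative term in (11) absorbs the first sum when $\delta$ is small. So, if the epoch is good,
$$\Phi_{\bar\kappa}+c\,\delta^{\eta-1}h^2(\bar\kappa-\kappa)\le X:=C\delta^2+M+CZ .$$
In a good epoch the condition $N_k>\delta$ never occurs. Hence the left side is nonnegative, and it is at least $c\delta^{1+\eta}$ unless the outcome is a success.

We have $\mathbf EX\le C\delta^2$ and $\mathbf EX^2\le C$. The probability that the epoch is not good tends to zero as $K_0\to\infty$. By Cauchy–Schwarz, that event contributes $o(1)$ to $\mathbf EX$. It follows that success has probability at least $1-C\delta^{1-\eta}-o(1)$.

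A success in a good epoch gives an index $l\ge K_0$ satisfying (10). Let $K_0\to\infty$ and then $\delta\to0$. Almost surely, (10) holds infinitely often. Finally let $\eta\to0$ and use (3). ∎

**Proof of Theorem 4** We show that $\liminf_ks(z^k)>0$ almost surely. Lemmas 4 and 5 then give $N_k=\mathcal O(h_k\log^{55}k)$, which proves the theorem.

In the epoch $[K,8K]$, put $k=2K$ and $r=h\sqrt K\asymp K^{1/2-\alpha}$. Then $\sum_{l\ge k}h_l^2\asymp r^2$. The upper limit on $\alpha$ is equivalent to $\frac{2\alpha}{n+4}>\alpha-\frac12$. So Lemma 5 gives $D_k\le r$ for all large $K$, almost surely.

On the event $D_k\le r$, let $y=(1-Qr)\Pi_\Omega z^k$, for a large constant $Q$. In the notation of Lemma 6, $R_k\le CQr$. Choose $\Lambda$ large in terms of $Q$. The lemma shows that, with conditional probability at least
$$p:=e^{-C\Lambda Q^2}-e^{-c\Lambda^2}>0,$$
some $l\ge k$ has $R_l<r$ or $N_l>x_0$.

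By Lemma 1(c), $R_l^2+C\sum_{l'\ge l}h_{l'}^2$ is a nonnegative supermartingale. Once $R_l<r$, it follows that with conditional probability at least $1/2$ the distance stays below $C'r$ forever. The constant $C'$ does not depend on $Q$. Along the orbit of $y$ we have $s\ge Qr$. So for large $Q$, we get $s(z^l)\ge r$ from then on.

Almost surely, for all large $K$, we have shown that
$$\mathbf P\Big(\liminf_ls(z^l)>0\,\Big|\,\mathscr F_k\Big)\ge\frac12\Big(p-\mathbf P\Big(\sup_{l\ge k}N_l>x_0\,\Big|\,\mathscr F_k\Big)\Big).$$
The last probability tends to zero almost surely, because $N_l\to0$. By Lévy's zero-one law, the left side tends to the indicator of its event. That indicator therefore equals $1$ almost surely. ∎
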